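# Action Candidates Reduce the Error of the Clipped Double Estimator for All Mean Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The action candidate based clipped double estimator approximates the largest of $N$ expected values by restricting selection to $K$ candidates. Jiang, Xie and Yang proved that its expectation rises as $K$ decreases. A higher estimate, however, need not be more accurate. In this paper, we strengthen this comparison of expectations to a comparison of errors. For log-concave noise, we show that a risk comparison favoring fewer candidates holds for all mean vectors once it holds for equal means without clipping. For symmetric noise, every $K\ge N/2$ then gives a stochastically smaller absolute error than the clipped double estimator, and this threshold is exact for $N\ge100$. For Gaussian noise, the mean squared error falls monotonically as $K$ decreases from $N$ to $(0.7995\ldots+o(1))N$, and the constant is sharp. Finally, we give an adaptive candidate number that beats the clipped double estimator for every Gaussian mean vector and asymptotically halves its worst-case mean squared error. No estimator with the first property has a smaller worst case to leading order.

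## I. Introduction

Many reinforcement learning algorithms must estimate the value of the best action from noisy action values. Q-learning takes the largest noisy value and therefore overestimates [1]. Double Q-learning [2] selects an action with one set of values and evaluates it with another. Clipped Double Q-learning [3] also caps the result. Both of these underestimate.

Several estimators lie between the two extremes, including the weighted estimator [4], the Maxmin estimator [5] and the T-estimator [6]. Jiang, Xie and Yang [7] let the double estimator choose only among the $K$ actions that the evaluating set ranks highest. Their main result (Theorem 1 of [7]) is that the expected clipped estimate is nonincreasing in $K$. They also compare variances, assuming that the variances of the clipped order statistics are already ordered. Li et al. [8] recently studied the bias of a related top-$K$ rule.

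Less is known about accuracy. Van Hasselt [9] bounded the bias and variance of the single and cross-validation estimators, and found that their ranking by mean squared error (MSE) depends on the problem. Viakhirev et al. [10] determined the sharp worst-case bias constants for these estimators. Peer et al. [11] lowered the MSE with ensembles, and Masihuddin and Misra [12] proved inadmissibility results for a different target, the selected mean. For convex losses, a split-sample estimator can also be improved by Rao–Blackwellization, which changes its form. To our knowledge, no earlier result compares the errors of two candidate numbers for all mean vectors.

In this paper, we obtain such comparisons. Reducing $K$ moves the estimate upward, which helps below the true maximum and hurts above it. We show that the balance between these effects is worst when all means are equal. Equal means are a familiar least favorable configuration in subset selection [13]. Here we derive their role from the four functions inequality [14], [15].

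Section II gives the background. Section III states the results for the estimator, and Section IV applies them to the target value of clipped Double Q-learning. The proofs are in the appendices. The contributions are as follows:

- We prove sharp inequalities that convert the bias comparison of [7] into a risk comparison, for any two candidate numbers.
- We determine the candidate numbers that improve on the clipped double estimator under every symmetric loss, and the range in which the MSE is monotone.
- We give an adaptive candidate number that dominates the clipped double estimator, with asymptotically the smallest worst-case MSE among all estimators that do so.

## II. Background

### A. Clipped Double Q-learning with Action Candidates

Consider a Markov decision process with $N\ge2$ actions, discount factor $\gamma$ and optimal state value $V^*$. The algorithm of [7] stores two Q-functions. After observing a reward $r$ and a next state $s'$, it updates $Q^{\mathrm A}$ toward

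$$y_K=r+\gamma\min\Big\{Q^{\mathrm B}(s',a_K),\ \max_aQ^{\mathrm A}(s',a)\Big\}.\tag{1}$$

Here $a_K$ maximizes $Q^{\mathrm A}(s',\cdot)$ among the $K$ actions with the largest values of $Q^{\mathrm B}(s',\cdot)$. Clipped Double Q-learning is the case $K=N$.

### B. The Four Functions Inequality

Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. We use the following form of the Ahlswede–Daykin inequality [14].

**Lemma 1** (Karlin and Rinott [15, Theorem 2.1]). *Let $h_1,\dots,h_4$ be nonnegative integrable functions on $\mathbb R^N$ with $h_1(x)h_2(y)\le h_3(x\wedge y)h_4(x\vee y)$ for all $x,y$. Then $\int h_1\int h_2\le\int h_3\int h_4$.*

For densities on $\mathbb R$, write $g\preceq g'$ if $g(x)g'(y)\le g(x\wedge y)g'(x\vee y)$ for all $x,y$. This is the likelihood ratio order. A log-concave density satisfies $g\preceq g(\cdot-h)$ for all $h\ge0$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

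## III. Estimating the Maximum Expected Value

### A. Revisiting the Action Candidate Based Estimator

The goal is to estimate $\mu^*=\max_i\mu_i$ from two sets of estimates of $\mu_1,\dots,\mu_N$. We write them as $A=(A_i)$ and $B=(B_i)$; they are $\hat\mu^{\mathrm A}$ and $\hat\mu^{\mathrm B}$ in [7]. Let $\mathcal M_K$ index the $K$ largest entries of $B$, and let $a_K$ maximize $A_i$ over $\mathcal M_K$. Ties are broken by a random priority order, which we regard as part of $A$. With clipping value $C$, the estimation error is

$$e_K=\min\{B_{a_K},C\}-\mu^*.$$

In [7], $C$ is the single estimator $\hat\mu^*_{\mathrm{SE}}=\max_i\hat\mu_i$, where $\hat\mu_i=(A_i+B_i)/2$. Then $e_N$ is the error of the clipped double estimator.

For $K<L$, either $a_L=a_K$ or $a_L\notin\mathcal M_K$. In both cases $e_K\ge e_L$. Hence the bias $b_K=\mathbb E[e_K]$ satisfies

$$b_K-b_L=\int G(t)\,dt,\qquad G(t)=P(e_L\le t<e_K).\tag{2}$$

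Theorem 1 of [7] says that this integral is nonnegative.

Without further assumptions, this does not imply any gain in accuracy. Suppose that all $A_i,B_i$ are independent Bernoulli variables with mean $p\in(0,1/4)$. The estimate lies in $\{0,\frac12,1\}$, so raising it always moves it away from $p$. For $A=(1,0,\dots,0)$ and $B=(0,1,\dots,1)$, every $K<N$ does raise it. Thus every $K<N$ has a strictly larger MSE than $K=N$. We therefore work under the following conditions.

**Assumption 1.**

1. $A$ is independent of $B$. Its distribution is arbitrary.
2. The variables $B_i-\mu^*$ are independent and have log-concave densities $f_i$. There is a log-concave *reference density* $f$ with mean zero such that $f_i\preceq f$ for all $i$.
3. $C=c(A,B)\in(-\infty,\infty]$, where $c$ is measurable, $c(a,x)$ is nondecreasing in $x$, and $c(a,x+h\mathbf 1)\le c(a,x)+h$ for $h\ge0$.

Condition 2 holds for every mean vector if the errors $B_i-\mu_i$ are i.i.d., centered and log-concave, for example Gaussian, uniform or Laplace. Condition 3 covers $C=\hat\mu^*_{\mathrm{SE}}$, the value $C=\max_iA_i$ used in (1), and the unclipped case $C=\infty$.

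By the *Gaussian model* we mean that all $A_i,B_i\sim\mathcal N(\mu_i,\sigma^2)$ are independent and $C=\hat\mu^*_{\mathrm{SE}}$.

### B. Risk of the Action Candidate Based Estimator

A *loss* is a function $\ell\ge0$ with $\ell(0)=0$ that is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. The risk is $R_K=\mathbb E[\ell(e_K)]$. The biases and risks being compared are assumed finite.

Let $Z_{(1)}\ge\dots\ge Z_{(N)}$ be an ordered i.i.d. sample from $f$, and let $U_K$ be a uniformly chosen element of $Z_{(1)},\dots,Z_{(K)}$. If all $f_i=f$ and $C=\infty$, then $e_K$ is distributed as $U_K$ by exchangeability. We call this the *reference problem*. In it, $R_K$ and $G$ become

$$\rho_K=\frac1K\sum_{k=1}^K\mathbb E[\ell(Z_{(k)})],\qquad G^0(t)=P(U_K>t)-P(U_L>t).$$

The key fact is that $G/G^0$ is nonincreasing.

**Property 1.** *Under Assumption 1, for all $1\le K<L\le N$ and all $s<t$,*

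$$G(t)\,G^0(s)\le G(s)\,G^0(t).$$

The proof is in Appendix I. Property 1 leads to our main theorem.

**Theorem 1.** *Let Assumption 1 hold and let $1\le K<L\le N$. For every loss,*

$$R_L-R_K\ \ge\ w\,(\rho_L-\rho_K),\qquad w=\frac{G(0)}{G^0(0)}\ge0.\tag{3}$$

*For every convex loss,*

$$R_L-R_K\ \ge\ \kappa\,(b_K-b_L),\qquad\kappa=\frac{\rho_L-\rho_K}{\mathbb E[U_K]-\mathbb E[U_L]}.\tag{4}$$

*Both are equalities in the reference problem. In particular, $R_K\le R_L$ holds for all problems with reference density $f$ if and only if $\rho_K\le\rho_L$.*

The constant $\kappa$ does not depend on the means, on $A$ or on the clipping rule. When $\kappa>0$, each unit of the bias difference in Theorem 1 of [7] lowers the risk by at least $\kappa$.

Next, we compare with the clipped double estimator under all symmetric losses at once. This is universal domination in the sense of Hwang [16].

**Theorem 2.** *Let Assumption 1 hold with $f$ symmetric. If $K\ge N/2$, then*

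$$P(|e_K|>t)\le P(|e_N|>t)\qquad\text{for all }t>0.\tag{5}$$

*In the Gaussian model, (5) is strict for all means and all $t>0$ when $N/2<K<N$.*

*Conversely, let $N\ge100$ and $K<N/2$. If all $A_i-\mu^*$ and $B_i-\mu^*$ are i.i.d. with density $f$, and $C=\hat\mu^*_{\mathrm{SE}}$, then (5) fails for some $t$.*

Thus up to half of the actions can be discarded without harm, whatever their means. With $C=\infty$, the same statement applies to the ordinary double estimator.

The risk is also monotone over an explicit range of $K$.

**Theorem 3.** *Let Assumption 1 hold with $f$ and $\ell$ symmetric. Let $K_\ell$ be the smallest minimizer of $\rho_K$ over $N/2\le K\le N$. Then*

$$R_{K_\ell}\le R_{K_\ell+1}\le\dots\le R_N.$$

*In the Gaussian model with $\ell(x)=x^2$, we have $K_\ell/N\to q_0=\Phi(z_0)\approx0.7995$, where $z_0\approx0.8399$ is the positive root of $(1-z^2)\Phi(z)=z\varphi(z)$. For each fixed $q\in(0,q_0)$ and all large $N$, the MSE at equal means fails to be nondecreasing on $qN\le K\le N$.*

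Theorems 1–3 are proved in Appendix I. The proof also shows that, at equal means, the MSE at $K_\ell$ tends to $z_0^2\sigma^2\approx0.705\sigma^2$, while that of the clipped double estimator tends to $\sigma^2$.

### C. Discussion on the Adaptive Number of Candidates

The fixed numbers above do no harm, but they are too large to improve the worst case to leading order. Jiang et al. [7] suggested choosing $K$ from the data, without a risk guarantee. We give a rule that has one.

Consider the Gaussian model with known $\sigma$, and define

$$d=\sigma\big(\sqrt{\ln N}+20\big),\qquad\tau=\max_j\min\{\hat\mu_j-d,\ B_j\},\qquad\hat K=\#\{i:B_i\ge\tau\}.$$

Since $\tau\le\max_jB_j$, we have $\hat K\ge1$. Keeping the actions within a margin of the apparent best goes back to Gupta [13] and also underlies [6].

**Theorem 4.** *For every $N\ge2$ and every mean vector,*

$$\mathbb E[e_{\hat K}^2]\le\mathbb E[e_N^2]-\tfrac23\sigma^2P(a_{\hat K}\ne a_N)<\mathbb E[e_N^2].\tag{6}$$

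*Moreover, $\mathbb E[e_{\hat K}^2]\le\sigma^2(\sqrt{\ln N}+22)^2$.*

Call an estimator *safe* if, for every mean vector, its MSE is at most that of the clipped double estimator.

**Theorem 5.** *In the Gaussian model, as $N\to\infty$:*

1. *Every safe estimator has worst-case MSE at least $(1-o(1))\sigma^2\ln N$.*
2. *Every safe nonrandom choice of $K$, including $K=N$, has worst-case MSE at least $(2-o(1))\sigma^2\ln N$.*

The proofs are in Appendix II. Together, the theorems show that $\hat K$ is asymptotically minimax among safe estimators, and that no fixed candidate number is. The domination (6) holds for all $N$. The factor of two is only an asymptotic statement, and the large constant 20 has not been optimized.

## IV. Application to Clipped Double Q-learning

Fix a transition and condition on $Q^{\mathrm A}$. Suppose that

$$Q^{\mathrm B}(s',a)=m_a+\epsilon_a,\qquad m_a\le V^*(s'),$$

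where the $\epsilon_a$ are i.i.d. with a symmetric log-concave density $f$. The second Q-function may thus be unbiased or pessimistic, and the first is unrestricted.

The proofs of (3)–(5) use $\mu^*$ only as a centering constant, so they apply with $V^*(s')$ in its place. With the ideal target $y^*=r+\gamma V^*(s')$, we obtain

$$P(|y_K-y^*|>t)\le P(|y_N-y^*|>t)\qquad(K\ge N/2,\ t>0).$$

For the uniform noise on $[-\epsilon,\epsilon]$ considered in [1], the moments of uniform order statistics give, for squared loss,

$$\mathbb E[U_K]=\epsilon\,\frac{N-K}{N+1},\qquad\rho_K=\epsilon^2\Big(1-\frac{2(K+1)}{N+1}+\frac{4(K+1)(K+2)}{3(N+1)(N+2)}\Big).$$

Therefore (4) holds for $L=K+1$ with

$$\kappa=\epsilon\Big(\frac{8(K+2)}{3(N+2)}-2\Big).$$

The MSE of the target is consequently nondecreasing in $K$ for $K\ge(3N-2)/4$. These statements concern one update under the stated noise model, not the whole learning trajectory.

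## V. Conclusion

We strengthened the bias monotonicity of the action candidate based clipped double estimator to sharp risk comparisons that hold for all mean vectors. Under symmetric log-concave noise, keeping at least half of the actions never increases the risk for a symmetric loss. Under Gaussian noise, an adaptive candidate number attains the best leading-order worst case compatible with dominating the clipped double estimator. Unequal Gaussian variances and errors correlated across actions remain open.

## Appendix I: Proofs for a Fixed Number of Candidates

By translation, assume $\mu^*=0$.

### Proof of Property 1

Condition on $A=a$. For index sets $I\subset I'$ with $|I|=K$ and $|I'|=L$, let $D\subset\mathbb R^N$ be the set of $x$ such that

$$x_k>x_l\quad\text{whenever }(k\in I,\ l\notin I)\text{ or }(k\in I',\ l\notin I').$$

These cells partition $\mathbb R^N$ up to a null set. Each is closed under $\wedge$ and $\vee$, since both operations preserve an inequality $x_k>x_l$.

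On $\{B\in D\}$, the indices $i=a_K$ and $j=a_L$ are fixed. If $j\in I$, then $i=j$ and the cell contributes nothing to $G$. Otherwise its contribution is

$$g(t)=P\big(B\in E_t,\ c(a,B)>t\big),\qquad E_t=\{x\in D:x_j\le t<x_i\}.$$

Put $p(x)=\prod_kf_k(x_k)$, $p_0(x)=\prod_kf(x_k)$ and $g^0(t)=\int_{E_t}p_0$. By exchangeability, $g^0$ is the same for all contributing cells and all $a$. There are $\binom NL\binom{L-1}K$ such cells, so $G^0=\binom NL\binom{L-1}Kg^0$. It therefore suffices to prove

$$g(t)g^0(s)\le g(s)g^0(t),\tag{7}$$

and then to sum over the cells and average over $a$.

*Step 1: comparison with the reference problem.* If $x\in E_t$ and $y\in E_s$, then $x\wedge y\in E_s$ and $x\vee y\in E_t$. Since $f_k\preceq f$, we also have $p(x)p_0(y)\le p(x\wedge y)p_0(x\vee y)$. Apply Lemma 1 to

$$p1_{E_t},\qquad p_01_{E_s},\qquad p1_{E_s},\qquad p_01_{E_t}.$$

This gives

$$P(B\in E_t)\,g^0(s)\le P(B\in E_s)\,g^0(t).\tag{8}$$

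*Step 2: the clipping.* Let $h=t-s$, and let $p_h$ be the density of $B+h\mathbf 1$. Log-concavity gives $p(x)p_h(y)\le p(x\wedge y)p_h(x\vee y)$. The set $E_t$ is closed under $\wedge$ and $\vee$, and the set $\mathcal U=\{x:c(a,x)>t\}$ is increasing. Apply Lemma 1 to

$$p1_{E_t\cap\mathcal U},\qquad p_h1_{E_t},\qquad p1_{E_t},\qquad p_h1_{E_t\cap\mathcal U}.$$

This gives

$$g(t)\,P(B+h\mathbf 1\in E_t)\le P(B\in E_t)\,P(B+h\mathbf 1\in E_t\cap\mathcal U).$$

Now $B+h\mathbf 1\in E_t$ if and only if $B\in E_s$. Also, $c(a,B+h\mathbf 1)>t$ implies $c(a,B)>s$. Hence

$$g(t)\,P(B\in E_s)\le P(B\in E_t)\,g(s).\tag{9}$$

If $P(B\in E_s)>0$, then (8) and (9) yield (7). Otherwise, (8) and $g(t)\le P(B\in E_t)$ show that the left side of (7) is zero. ∎

### Proof of Theorem 1

Since $f$ puts mass on both sides of zero, $G^0(0)>0$. Property 1 gives

$$G(t)\le wG^0(t)\quad(t\ge0),\qquad G(s)\ge wG^0(s)\quad(s\le0).$$

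For $u\ge0$, the set $\{\ell>u\}$ is the union of an upper half-line $H_+\subset(0,\infty)$ and a lower half-line $H_-\subset(-\infty,0)$. An empty half-line contributes nothing below.

The difference $P(e_K\in H_+)-P(e_L\in H_+)$ equals $G(t)$ for some $t\ge0$, or the left limit $G(t-)$ for some $t>0$. It is therefore at most $w$ times its value in the reference problem. Likewise, $P(e_L\in H_-)-P(e_K\in H_-)$ equals $G(s)$ or $G(s-)$ for some $s\le0$, and is at least $w$ times its reference value. Subtracting,

$$P(\ell(e_L)>u)-P(\ell(e_K)>u)\ge w\big[P(\ell(U_L)>u)-P(\ell(U_K)>u)\big].$$

Integration over $u$ proves (3).

For convex $\ell$, the right derivative $\ell'$ is nondecreasing, and Fubini's theorem gives $R_K-R_L=\int\ell'G$. By Property 1,

$$\int\ell'G\int G^0-\int G\int\ell'G^0=\iint_{s<t}\big(\ell'(t)-\ell'(s)\big)\big(G(t)G^0(s)-G(s)G^0(t)\big)\,ds\,dt\le0.$$

Dividing by $\int G^0=\mathbb E[U_K]-\mathbb E[U_L]>0$ and using (2) proves (4). In the reference problem $G=G^0$, so equality holds in both. ∎

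### Proof of Theorem 2

Fix $t\ge0$. Let $p=\int_t^\infty f\le1/2$ and $H\sim\mathrm{Bin}(N,p)$. By symmetry of $f$,

$$u_k:=P(|Z_{(k)}|>t)=P(H\ge k)+P(H\ge N+1-k).$$

Thus $u_k=u_{N+1-k}$, and

$$u_{k+1}-u_k=P(H=N-k)-P(H=k)\ge0\qquad(N/2\le k<N).\tag{10}$$

The inequality is strict if $k>N/2$ and $0<p<1/2$.

Let $N/2\le K<N$, and let $\bar u$ be the average of $u_{K+1},\dots,u_N$. It is also the average of $u_1,\dots,u_{N-K}$. For $N-K<k\le K$, symmetry and (10) give $u_k\le u_K\le u_{K+1}\le\bar u$. The average of $u_1,\dots,u_K$ is therefore at most $\bar u$, and hence at most the average of all $N$ terms. That is,

$$P(|U_K|>t)\le P(|U_N|>t),$$

strictly if $K>N/2$ and $0<p<1/2$. Inequality (3) with $\ell(x)=1\{|x|>t\}$ now gives (5).

In the Gaussian model, with positive probability $B_{a_N}$ is negative and all other entries of $A$ and $B$ are positive. On this event $e_N\le0<e_K$. Hence $w>0$, which proves strictness.

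For the converse, choose $t$ with $p=1/4$. Then $P(\hat\mu_i>t)\ge1/16$, so $P(C\le t)\le(15/16)^N$. Since $B_{a_N}$ has density $f$,

$$P(|e_N|>t)\le\tfrac12+(15/16)^N.$$

Let $K'=\lceil N/2\rceil-1\le(N-1)/2$. Hoeffding's inequality gives $P(H>K')\le e^{-N/8}$, so

$$P(U_{K'}>t)=\frac{\mathbb E[\min\{H,K'\}]}{K'}\ge\frac{2N}{N-1}\Big(\frac14-e^{-N/8}\Big)\ge\frac12+\frac1{2N}-3e^{-N/8}.$$

For $K<N/2$ we have $e_K\ge e_{K'}$, and so $P(|e_K|>t)\ge P(U_{K'}>t)-P(C\le t)$. Therefore

$$P(|e_K|>t)-P(|e_N|>t)\ge\frac1{2N}-3e^{-N/8}-2(15/16)^N.$$

The quantity $N\big(3e^{-N/8}+2(15/16)^N\big)$ is below $0.32$ at $N=100$ and decreases afterwards. The right side is thus positive for all $N\ge100$. ∎

### Proof of Theorem 3

Let $m_k=\mathbb E[\ell(Z_{(k)})]$. Integrating (10) over the level sets of $\ell$ gives $m_{k+1}\ge m_k$ for $k\ge N/2$. Since $\rho_K$ is the average of $m_1,\dots,m_K$, the inequality $\rho_{K+1}\ge\rho_K$ implies $m_{K+1}\ge\rho_{K+1}$. For $N/2\le K\le N-2$, it follows that $m_{K+2}\ge\rho_{K+1}$, and hence $\rho_{K+2}\ge\rho_{K+1}$. By induction, $\rho_K$ is nondecreasing for $K\ge K_\ell$. Inequality (3) transfers this to $R_K$.

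Now take the Gaussian model with $\sigma=1$ and squared loss. The density of $U_K$ is

$$\frac NK\,\varphi(x)\,P\big(\mathrm{Bin}(N-1,\Phi(-x))\le K-1\big).$$

Let $K/N\to q\in[1/2,1]$ and $z=\Phi^{-1}(q)$. The law of large numbers and dominated convergence give

$$\rho_K\to\rho(q)=\frac1q\int_{-z}^\infty x^2\varphi(x)\,dx=1-\frac{z\varphi(z)}{\Phi(z)},$$

with $\rho(1)=1$. The derivative of $z\varphi(z)/\Phi(z)$ has the sign of $\psi(z)=(1-z^2)\Phi(z)-z\varphi(z)$. We have $\psi(0)=1/2$, $\psi'(z)=-2z\Phi(z)$ and $\psi(z)\to-\infty$. Thus $\rho(q)$ has the unique minimizer $q_0$, and $\rho(q_0)=z_0^2$. Every limit point of $K_\ell/N$ minimizes $\rho$, so $K_\ell/N\to q_0$.

For sharpness, let all means be zero, so that $Y=B_{a_K}$ is distributed as $U_K$. Since $C\ge\hat\mu_1$,

$$|e_K^2-Y^2|\le(Y^2+\hat\mu_1^2)\,1\{C<Y\}.\tag{11}$$

For $K\ge N/2$ the fourth moment of $Y$ is bounded, and $C\to\infty$ in probability. By Cauchy–Schwarz, $R_K-\rho_K\to0$. Consequently $R_{\lceil qN\rceil}>R_{\lceil q_0N\rceil}$ for each $q\in[1/2,q_0)$ and all large $N$. This also covers the longer ranges with $q<1/2$. ∎

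## Appendix II: Proofs for the Adaptive Number of Candidates

Take $\sigma=1$ and put $\lambda=\sqrt{\ln N}$, so that $d=\lambda+20$. We use the standard bounds

$$\Phi(-x)\le\tfrac12e^{-x^2/2},\qquad x<\frac{\varphi(x)}{\Phi(-x)}<x+\frac1x\qquad(x>0).\tag{12}$$

### Proof of Theorem 4

Assume $\mu^*=0$, and write $\xi_j=\min\{\hat\mu_j-d,B_j\}$. Condition on $a_N=i$ and $A_i=a$. The $A_j$ with $j\ne i$ are then independent normal variables truncated to $(-\infty,a)$. The vector $B$ keeps its distribution and is independent of them.

Define

$$Y=B_i,\qquad T=\max_{j\ne i}\xi_j,\qquad W=B_J,$$

where $J$ maximizes $A_j$ over the nonempty set $\{j\ne i:B_j\ge T\}$. The variable $Y$ is independent of $(T,W)$, and its distribution function is $F(t)=\Phi(t-\mu_i)\ge\Phi(t)$.

Note that $\xi_i\le Y$. If $Y\ge T$, then $i$ is a candidate and $a_{\hat K}=a_N$. If $Y<T$, then $\tau=T$, $a_{\hat K}=J$ and $C\ge T+d$. In that case $e_N=Y$ and $T\le e_{\hat K}\le W$, so

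$$e_N^2-e_{\hat K}^2\ge(Y^2-T^2)-(W_+^2-T^2)_+,\tag{13}$$

where $x_+=\max\{x,0\}$.

The event $\{Y<T\}$ has positive probability. Let $\tilde P$ and $\tilde{\mathbb E}$ denote further conditioning on it. For an event $\mathcal E$ determined by the actions other than $i$,

$$\tilde P(\mathcal E)=\frac{\mathbb E[F(T)1_{\mathcal E}]}{\mathbb E[F(T)]}.$$

To prove (6), it suffices to show that the right side of (13) has $\tilde P$-mean at least $2/3$.

*Step 1: the threshold is rarely high.* Let $p_j(t)=P(\xi_j>t)$ and $\Sigma=\sum_{j\ne i}p_j(-20)>0$. Truncation makes $A_j$ stochastically smaller, so

$$p_j(-20)\le P(\hat\mu_j>\lambda)\le\Phi(-\sqrt2\lambda)\le\frac1{2N}.$$

Hence $\Sigma\le1/2$. Independence and Bonferroni's inequality give $P(T>-20)\ge\Sigma-\Sigma^2/2\ge3\Sigma/4$. By (12),

$$\mathbb E[F(T)]\ge\tfrac34\Phi(-20)\,\Sigma\ge e^{-205}\Sigma.$$

For $x\ge0$, lowering both $A_j$ and $B_j$ by $x$ preserves $A_j<a$ and maps $\{\xi_j>x-20\}$ into $\{\xi_j>-20\}$. On the first set $\hat\mu_j>\lambda+x$. The ratio of the density at a point of that set to the density at its image is therefore

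$$\exp\big(-2x(\hat\mu_j-\mu_j)+x^2\big)\le\exp(-2\lambda x-x^2).$$

So $p_j(x-20)\le e^{-2\lambda x-x^2}p_j(-20)$. A union bound and $2\lambda\ge1.6$ give

$$\tilde P(T>x-20)\le\exp(205-1.6x-x^2).$$

Taking $x=14$, and then $x=20+t$ and integrating against $2t\,dt$, we obtain

$$\tilde P(T>-6)\le10^{-5},\qquad\tilde{\mathbb E}[T_+^2]\le10^{-5}.\tag{14}$$

*Step 2: the replacement rarely overshoots.* We claim that for $v>0$,

$$\tilde P\big(W>v,\ -v<T<3v/5\big)\le\tfrac65e^{-v^2/10}.\tag{15}$$

Put $h=v/5$, and let $\mathcal E_j$ be the part of this event on which $J=j$. On $\mathcal E_j$, lower $B_j$ by $2h$ and leave all other entries of $A$ and $B$ unchanged. Since $\xi_j\le T<3v/5<B_j-2h$, the value $\xi_j$ falls by exactly $h$. The new threshold $T'$ therefore satisfies $T'\ge T-h$.

Since $B_j-\mu_j>v$, the ratio of the density at the original point to the density at its image is at most $e^{-2hv+2h^2}$. Log-concavity of $\Phi$, the inequality $T-\mu_i>-v$ and (12) give

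$$\frac{F(T)}{F(T')}\le\frac{\Phi(-v)}{\Phi(-v-h)}\le\exp\int_v^{v+h}\Big(x+\frac1x\Big)dx=\tfrac65e^{hv+h^2/2}.$$

The product of these two bounds is $\frac65e^{-v^2/10}$.

Every $k\ne i$ with $A_k>A_j$ has $B_k<T<3v/5$. The image of $\mathcal E_j$ thus lies in the event $\mathcal E_j'$ that $j$ has the largest $A$-value in $\{k\ne i:B_k>3v/5\}$. A change of variables gives

$$\mathbb E[F(T)1_{\mathcal E_j}]\le\tfrac65e^{-v^2/10}\,\mathbb E[F(T)1_{\mathcal E_j'}].$$

The events $\mathcal E_j'$ are disjoint, so summing over $j$ proves (15).

*Step 3: the gain exceeds the loss.* Split the integral below at $v=6$. By (14) and (15),

$$\begin{aligned}\tilde{\mathbb E}[(W_+^2-T^2)_+]&=\int_0^\infty2v\,\tilde P(|T|<v<W)\,dv\\&\le36\,\tilde P(T>-6)+12e^{-3.6}+\tfrac{25}9\tilde{\mathbb E}[T_+^2]<0.33.\end{aligned}$$

For $t\le0$, the variable $Y$ conditioned on $Y<t$ is stochastically smaller than a standard normal variable conditioned in the same way. Both are negative, so (12) gives

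$$\mathbb E[Y^2\mid Y<t]\ge1+\frac{|t|\varphi(t)}{\Phi(t)}\ge1+t^2.$$

Consequently

$$\tilde{\mathbb E}[Y^2-T^2]\ge\tilde P(T\le0)-\tilde{\mathbb E}[T_+^2]\ge1-2\cdot10^{-5}.$$

The right side of (13) thus has mean greater than $2/3$. Multiplying by $P(Y<T)$ and averaging over $(i,a)$ proves (6).

*Step 4: the worst case.* Remove the conditioning, and let $k$ be an optimal action. Since $\xi_k\le\tau\le e_{\hat K}\le C$,

$$|e_{\hat K}|\le d+|\hat\mu_k|+|B_k|+(C-d)_+.$$

A union bound gives $\mathbb E[(C-d)_+^2]\le Ne^{-d^2}\le e^{-400}$. By Minkowski's inequality, the root MSE is at most $d+2^{-1/2}+1+e^{-200}\le\lambda+22$. ∎

### Proof of Theorem 5

At the zero mean vector, (11) with $K=N$ gives $\mathbb E_0[e_N^2]\le3/2$. Every safe estimator $\hat\theta$ therefore satisfies $\mathbb E_0[\hat\theta^2]\le3/2$.

*Part 1.* We combine the constrained risk idea of [17] with the truncated second moment method of signal detection [18]. For large $N$, let $x=\sqrt\lambda$ and $\Delta=\lambda-x$. Under $P_i$, let action $i$ have mean $\Delta$ and all other actions have mean zero. The likelihood ratio of $P_i$ to $P_0$ is $e^{2\Delta\hat\mu_i-\Delta^2}$. Put

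$$\Lambda=\frac1N\sum_{i=1}^Ne^{2\Delta\hat\mu_i-\Delta^2}\,1\{\hat\mu_i\le\lambda\}.$$

Under $P_0$ the summands are independent, have mean at most one, and are bounded by $e^{\lambda^2}=N$. Hence $\mathbb E_0[\Lambda^2]\le2$. The Cauchy–Schwarz and Markov inequalities give

$$\frac1N\sum_iP_i(\hat\theta>x)\le\Phi(-\sqrt2x)+\mathbb E_0[\Lambda\,1\{\hat\theta>x\}]\le\Phi(-\sqrt2x)+\frac{\sqrt3}x\to0.$$

For some $i$, the MSE under $P_i$ is thus at least $(1-o(1))(\lambda-2x)^2=(1-o(1))\ln N$.

*Part 2.* Suppose that $K/N\to0$ along a subsequence. At the zero mean vector, both $C$ and the $K$th largest entry of $B$ then tend to infinity in probability. So does $e_K$, which contradicts safety. A safe choice therefore has $\liminf K/N>0$, and so $\ln K\sim\ln N$.

Fix $\eta\in(0,1)$ and let $\Delta=(1-\eta)\sqrt{2\ln K}$. Take $\mu_1=0$ and $\mu_2=\dots=\mu_K=-\Delta$. Choose any remaining means so low that $\mathcal M_K=\{1,\dots,K\}$ with probability at least $1-1/N$.

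Let $j$ maximize $A_j$ over $2\le j\le K$. Then $A_j/\sqrt{2\ln K}\to\eta$ in probability, so $a_K=j$ with probability tending to one. On that event $e_K\le B_j$, where $B_j\sim\mathcal N(-\Delta,1)$. The MSE is therefore at least $(1-o(1))\Delta^2$. Letting $\eta\to0$ completes the proof. ∎

## References

[1] S. Thrun and A. Schwartz, "Issues in using function approximation for reinforcement learning," in *Proc. Connectionist Models Summer School*, 1993.

[2] H. van Hasselt, "Double Q-learning," in *NIPS*, 2010.

[3] S. Fujimoto, H. van Hoof, and D. Meger, "Addressing function approximation error in actor-critic methods," in *ICML*, 2018.

[4] C. D'Eramo, M. Restelli, and A. Nuara, "Estimating maximum expected value through Gaussian approximation," in *ICML*, 2016.

[5] Q. Lan, Y. Pan, A. Fyshe, and M. White, "Maxmin Q-learning: Controlling the estimation bias of Q-learning," arXiv:2002.06487, 2020.

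[6] M. Waltz and O. Okhrin, "Addressing maximization bias in reinforcement learning with two-sample testing," arXiv:2201.08078, 2022.

[7] H. Jiang, J. Xie, and J. Yang, "Action candidate driven clipped double Q-learning for discrete and continuous action tasks," arXiv:2203.11526, 2022. Preliminary version in *AAAI*, 2021.

[8] P. Li, T. Tan, H. Xie, X. Shi, and M. Shang, "Revisiting overestimation bias problem of Q-learning: Settling large discrete action space via action intersection," arXiv:2608.12912, 2026.

[9] H. van Hasselt, "Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average," arXiv:1302.7175, 2013.

[10] I. Viakhirev, K. Borodin, and G. Mkrtchian, "Sharp bounds on the winner's bias under independent and nonnegatively correlated noise," arXiv:2610.31948, 2026.

[11] O. Peer, C. Tessler, N. Merlis, and R. Meir, "Ensemble bootstrapping for Q-learning," arXiv:2103.00445, 2021.

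[12] Masihuddin and N. Misra, "Estimation of the selected treatment mean in two-stage drop-the-losers design," arXiv:2209.08567, 2022.

[13] S. S. Gupta, "On some multiple decision (selection and ranking) rules," *Technometrics*, vol. 7, pp. 225–245, 1965.

[14] R. Ahlswede and D. E. Daykin, "An inequality for the weights of two families of sets, their unions and intersections," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 43, pp. 183–185, 1978.

[15] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions," *J. Multivariate Anal.*, vol. 10, pp. 467–498, 1980.

[16] J. T. Hwang, "Universal domination and stochastic domination: Estimation simultaneously under a broad class of loss functions," *Ann. Statist.*, vol. 13, pp. 295–314, 1985.

[17] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, vol. 24, pp. 2524–2535, 1996.

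[18] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
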